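# A Tight Tradeoff Between Heaviside Hidden Neurons and Word Length in Simulating a Multithreshold Quadratic Neuron

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This letter studies single-hidden-layer networks with quadratic Heaviside hidden neurons and one multithreshold quadratic output neuron, which also has a weight and a threshold for each network input. Suppose that the output neuron alone, with real parameters, realizes a dichotomy of $N$ integer patterns, each with at most $N$ coordinates of at most $N$ bits. We prove that with $b$-bit integer parameters the worst-case number of hidden neurons needed is $\Theta(N/\log b)$, for large $N$ and $N^9\le b\le 2^{N/500}$. Thus the bound of about $N/4$, which Chiang and Fu proved for arbitrary dichotomies, can be improved on these dichotomies by a factor of order $\log b$ and no more. We also prove that a single multithreshold quadratic neuron with $n\ge9$ Boolean inputs can require integer weights of more than $2^{n-9}$ bits.**

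## I. Introduction

Sontag [13] showed that about $N/2$ Heaviside hidden neurons can realize any dichotomy of $N$ patterns if direct input-to-output connections are allowed. Chiang and Fu [4] lowered this to about $N/4$ by using quadratic Heaviside hidden neurons and a multithreshold quadratic output neuron. Their parameters are explicit, and polynomial word length suffices for integer patterns. We ask how far their bound can be improved in what appears to be the most favorable case, when the output neuron can realize the dichotomy by itself. With real parameters no hidden neuron is then needed. With parameters of limited length the answer is very different.

For conventional neurons, word length is well understood. A linear threshold neuron with $n$ Boolean inputs needs $\Theta(n\log n)$ bits per weight in the worst case [8], [11], and a full second-order neuron needs $\Theta(n^2\log n)$ [12]. Large weights in a linear threshold neuron can be exchanged for a hidden layer of polynomial size [5]. For deep ReLU networks, Vardi *et al.* [14] showed that, up to logarithmic factors, $N/b$ parameters of $b\le\sqrt N$ bits are necessary and sufficient to memorize $N$ separated patterns. Much higher precision can be forced when the constraints on the parameters are nonlinear. Exact fitting by a ReLU network with two outputs can require irrational weights [2], and planar point configurations can require exponentially long coordinates [6]. As in [6], we force large numbers by repeated squaring. The new difficulty is that the squaring must survive a number of hidden neurons that is almost linear in $N$.

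In this letter, we construct dichotomies of at most $N$ patterns that need no hidden neuron at word length $8b$, but need $\Omega(N/\log b)$ quadratic Heaviside hidden neurons at word length $b$. We then prove that $O(N/\log b)$ hidden neurons suffice for every dichotomy that the output neuron can realize alone. Both statements hold for the patterns and the range of $b$ given in the abstract. The upper bound rests on a higher-dimensional form of the Sylvester–Gallai theorem. Finally, we show that on Boolean inputs the integer weights of one neuron can take more space than its truth table.

Section II defines the networks and their word length. Section III proves the bounds, and Section IV lists some questions that remain open.

## II. Multithreshold Quadratic Networks of Finite Word Length

Let $\mathcal H(t)=1$ for $t\ge0$ and $\mathcal H(t)=0$ for $t<0$. A *multithreshold quadratic neuron* [4] with input $\boldsymbol x\in\mathbb R^n$ has the discriminant

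$$F(\boldsymbol x)=\theta_0+\boldsymbol\theta\cdot\boldsymbol x-(w_0+\boldsymbol w\cdot\boldsymbol x)^2. \tag{1}$$

Its output is $\mathcal H(F)$ in the Heaviside version and $1/(1+e^{-F})$ in the sigmoidal version. A *quadratic Heaviside neuron* is the Heaviside version with $\boldsymbol\theta=\boldsymbol 0$.

By a *network* we mean $k\ge0$ quadratic Heaviside hidden neurons $h_1,\dots,h_k$, together with one multithreshold quadratic output neuron that reads both $\boldsymbol x$ and the $h_i$. Its discriminant is

$$F(\boldsymbol x)=\theta_0+\boldsymbol\theta\cdot\boldsymbol x+\sum_{i=1}^k\eta_ih_i(\boldsymbol x)-\Big(w_0+\boldsymbol w\cdot\boldsymbol x+\sum_{i=1}^ku_ih_i(\boldsymbol x)\Big)^2. \tag{2}$$

We call the entries of $\boldsymbol w$ the *direct weights*. The network built in [4, Theorem 1] is the case $\boldsymbol\theta=\boldsymbol0$. Our lower bound therefore covers that network, while our upper bound makes use of $\boldsymbol\theta$.

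A function $F$ *realizes* a dichotomy $(S_+,S_-)$ of a finite training set if

$$F\ge0\ \text{ on } S_+,\qquad F\le-1\ \text{ on } S_-. \tag{3}$$

For integer patterns and parameters, (3) says exactly that the Heaviside output is correct. For real parameters it is a normalization, since multiplying the weights of the output neuron by $\lambda$ and its thresholds by $\lambda^2$ multiplies $F$ by $\lambda^2$. Condition (3) also holds whenever a sigmoidal output is at least $1/2$ on $S_+$ and at most $1/4$ on $S_-$.

We use three further terms.

- A dichotomy is *parabolic* if it is realized by a single neuron (1) with real parameters.
- A *$b$-bit network* has integer parameters of absolute value less than $2^b$.
- A training set is *$N$-bounded* if it has at most $N$ patterns, lies in $\mathbb Z^n$ with $n\le N$, and has coordinates of absolute value less than $2^N$.

Let $\kappa(N,b)$ be the least $k$ such that every parabolic dichotomy of every $N$-bounded training set is realized by a $b$-bit network with at most $k$ hidden neurons. Logarithms are to base two, and all constants in $O(\cdot)$ are absolute.

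## III. Classification Capability at Finite Word Length

We begin with a small training set that forces one squaring among the weights. Identify $\mathbb R^3$ and $\mathbb R^5$ with the polynomials in $X$ of degree at most two and at most four, respectively. Thus $P\in\mathbb R^3$ has a square $P^2\in\mathbb R^5$. For a polynomial or a linear form, $\|\cdot\|$ denotes the largest absolute value of a coefficient.

For a positive integer $K$, let $\Gamma_K=\{0,K,2K,3K,4K\}^3$. For $T\in\mathbb Z^3$, the *cluster* $C(T,K)\subset\mathbb Z^8$ consists of the 250 labeled patterns

$$(P,P^2)\ \text{ (positive)},\qquad (P,P^2-1)\ \text{ (negative)},\qquad P\in T+\Gamma_K.$$

*Lemma 1:* There is a constant $K_0$ with the following property. Let $K\ge K_0$ and $\|T\|\le K^2$. Suppose that the dichotomy of $C(T,K)$ is realized by

$$G(P,Q)=a(P,Q)-(\omega(P)+\nu(Q))^2,$$

where $a$ is affine and $\omega,\nu$ are linear. Put $\omega_j=\omega(X^j)$. Then $|\omega_0|\ge1/2$. If also $|\omega_1|\ge|\omega_0|$, then $|\omega_0\omega_2|\ge\omega_1^2/2$.

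*Proof:* Substitute $P=T+p$ and $Q=T^2+2Tp+q$, where $p=p_0+p_1X+p_2X^2$. Put $\psi(p)=\omega(p)+2\nu(Tp)$ and $\psi_j=\psi(X^j)$. After absorbing the constant inside the square into the affine part, we have

$$G=c+\alpha(p)+\Lambda(q)-(\psi(p)+\nu(q))^2$$

with $\alpha$ and $\Lambda$ linear. The cluster is given by $p\in\Gamma_K$ and $q\in\{p^2,p^2-1\}$. Let $\Phi(p)$ be the value of $G$ at $q=p^2$. Its value at $q=p^2-1$ is $\Phi(p)-D(p)$, where

$$D(p)=\Lambda(1)-2\nu(1)\big(\psi(p)+\nu(p^2)\big)+\nu(1)^2. \tag{4}$$

Let $\tau$ be the maximum of $D$ on $\Gamma_K$. By (3), we have $\tau\ge1$ and $0\le\Phi\le\tau$ on $\Gamma_K$.

The polynomial $y\mapsto\Phi(Ky)$ has degree at most four, so Lagrange interpolation on $\{0,\dots,4\}^3$ shows that its coefficients are $O(\tau)$. Hence the homogeneous part of $\Phi$ of degree $j$ has coefficients $O(\tau/K^j)$. For $j=2,3,4$ these parts are

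$$\Lambda(p^2)-\psi(p)^2,\qquad-2\psi(p)\nu(p^2),\qquad-\nu(p^2)^2.$$

In the first part, the coefficients of $p_0^2$, $p_1^2$ and $p_0p_2$ are $\Lambda(1)-\psi_0^2$, $\Lambda(X^2)-\psi_1^2$ and $2\Lambda(X^2)-2\psi_0\psi_2$. Therefore

$$\psi_0^2=\Lambda(1)+O(\tau/K^2),\qquad\psi_0\psi_2=\psi_1^2+O(\tau/K^2). \tag{5}$$

The quadratic form $\nu(p^2)$ has norm at least $\|\nu\|$. Moreover, $\|f\|\,\|g\|=O(\|fg\|)$ for polynomials of degree at most two in three variables, by compactness of the unit sphere. The other two parts thus give

$$\|\psi\|\,\|\nu\|=O(\tau/K^3),\qquad\|\nu\|^2=O(\tau/K^4). \tag{6}$$

By (4) and (6), $D=\Lambda(1)+O(\tau/K^2)$ on $\Gamma_K$. Taking the maximum and using (5), we obtain $\psi_0^2=\tau(1+O(K^{-2}))$. For large $K$, (6) now gives $\|\nu\|=O(\sqrt\tau/K^3)$. Since $\|T\|\le K^2$, it follows that

$$\omega_j=\psi_j+O(\sqrt\tau/K),\qquad j=0,1,2.$$

In particular, $|\omega_0|=\sqrt\tau\,(1+O(1/K))\ge1/2$ for large $K$.

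If $|\omega_1|\ge|\omega_0|$, then $\tau=O(\omega_1^2)$ and $\psi_1=\omega_1(1+O(1/K))$. By (5),

$$\omega_0\omega_2=(1+O(1/K))\,\psi_0\psi_2+O(\tau/K)=(1+O(1/K))\,\omega_1^2.$$

This proves the second claim for large $K$. □

A hidden neuron can defeat Lemma 1 by cutting through the cluster. The next lemma supplies many clusters, of which any one hyperplane cuts only a few.

*Lemma 2:* For every $r\ge1$ there are an integer $K$ with $K_0\le K\le(r+1)^{O(1)}$ and points $T_1,\dots,T_r\in\mathbb Z^3$ with $\|T_l\|\le K^2$, such that each hyperplane of $\mathbb R^8$ meets the convex hull of $C(T_l,K)$ for at most eight values of $l$.

*Proof:* For $t\in\mathbb R^3$, let $\phi(t)=(1,t,t^2)\in\mathbb R^9$. Its nine coordinates are linearly independent polynomials of degree at most two in the coefficients of $t$. Put $H=2r^8$.

We choose $t_1,\dots,t_r\in\{0,\dots,H\}^3$ in turn, so that any nine or fewer of the vectors $\phi(t_l)$ are linearly independent. At step $l$, for each set of $\min(8,l-1)$ earlier vectors, take a nonzero linear form that vanishes on the set. Compose these forms with $\phi$ and multiply them. The product is a nonzero polynomial of degree at most $H$, so it is nonzero at some point $t_l$ of the grid.

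For an integer $M\ge H$, put $K=M^2$ and $T_l=M^3t_l$. Then $\|T_l\|\le K^2$. The map

$$(P,Q)\mapsto(1,P/M^3,Q/M^6)$$

sends $C(T_l,K)$, and hence its convex hull, to within $O(H/M)$ of $\phi(t_l)$ in every coordinate. Any nine of the $\phi(t_l)$ form a matrix with entries $O(H^2)$ and a nonzero integer determinant. Perturbing the entries by $O(H/M)$ changes this determinant by $O(H^{17}/M)$.

Take $M$ to be a sufficiently large constant multiple of $H^{17}$. Then $K\ge K_0$ and the change is less than one. So any nine points taken from nine different convex hulls are affinely independent, and they lie on no hyperplane. □

We can now prove the lower bound.

*Theorem 1:* For all integers $k\ge0$ and $m\ge1$, there is a dichotomy of at most $250(16k+1)m$ patterns in $\mathbb Z^{6m+1}$, with coordinates of absolute value at most $(k+2)^{O(1)}$, such that:

1) it is realized by a single neuron (1) with integer parameters of absolute value at most $2^{2^{m+2}}$;
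2) every network with real parameters and at most $k$ hidden neurons that realizes it has a direct weight of absolute value at least $2^{2^m}$.

*Proof:* Name the unit vectors $\boldsymbol e_0,\dots,\boldsymbol e_m$ and $\boldsymbol f_{i,j}$, where $1\le i\le m$ and $0\le j\le4$. Put $\boldsymbol v_0=4\boldsymbol e_0$, and $\boldsymbol v_i=\boldsymbol e_i$ for $i\ge1$. For $P=\sum P_jX^j$ and $Q=\sum Q_jX^j$, define the linear maps

$$E_i(P,Q)=P_0\boldsymbol e_0+P_1\boldsymbol v_{i-1}+P_2\boldsymbol v_i+\sum_{j=0}^4Q_j\boldsymbol f_{i,j},\qquad1\le i\le m.$$

Take the clusters of Lemma 2 with $r=16k+1$. The training set is the union of their images under $E_1,\dots,E_m$, with the inherited labels. Its size and coordinates are as stated.

Put $\xi_i=2^{2^i}$. Let $F^*$ be the neuron with

$$\boldsymbol w\cdot\boldsymbol e_0=1,\qquad\boldsymbol w\cdot\boldsymbol e_i=\xi_i^2,\qquad\boldsymbol\theta\cdot\boldsymbol f_{i,j}=\xi_i^{\,j}\qquad(1\le i\le m),$$

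and all other parameters zero. Then $\boldsymbol w\cdot\boldsymbol v_{i-1}=\xi_i$ for every $i$, so

$$F^*(E_i(P,Q))=Q(\xi_i)-P(\xi_i)^2.$$

This is $0$ on positive patterns and $-1$ on negative patterns. Hence the labels are consistent, and 1) holds.

Now let $F$ be any network (2) with at most $k$ hidden neurons that realizes the dichotomy, and let $\boldsymbol w$ denote its direct weights. Fix $i$. A hidden neuron composed with $E_i$ has the form $\mathcal H(\vartheta-\ell^2)$, with $\ell$ affine on $\mathbb R^8$. Suppose that it is not constant on some cluster. Then $\ell$ is not constant, $\vartheta\ge0$, and the convex hull of that cluster meets one of the hyperplanes $\ell=\pm\sqrt\vartheta$. By Lemma 2, this happens for at most 16 clusters per hidden neuron. So there is a cluster on which all the hidden neurons are constant.

On that cluster, $F\circ E_i$ agrees with a function $G$ as in Lemma 1, with

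$$\omega_0=\boldsymbol w\cdot\boldsymbol e_0,\qquad\omega_1=\boldsymbol w\cdot\boldsymbol v_{i-1},\qquad\omega_2=\boldsymbol w\cdot\boldsymbol v_i.$$

The constant hidden outputs affect only the affine part of $G$. Thus the conclusions of Lemma 1 for different $i$ all concern the same vector $\boldsymbol w$.

We obtain $|\boldsymbol w\cdot\boldsymbol e_0|\ge1/2$. Put $\rho_i=|\boldsymbol w\cdot\boldsymbol v_i|/|\boldsymbol w\cdot\boldsymbol e_0|$. Then $\rho_0=4$, and $\rho_i\ge\rho_{i-1}^2/2$ whenever $\rho_{i-1}\ge1$. By induction, $\rho_i\ge2\cdot2^{2^i}$. Hence $|\boldsymbol w\cdot\boldsymbol e_m|\ge2^{2^m}$. □

The proof is unchanged if further layers are inserted before the output neuron, provided that they see $\boldsymbol x$ only through $h_1,\dots,h_k$.

For the upper bound we need two published results. The first is the degree-two case of a theorem of Jeronimo, Perrucci and Tsigaridas. The second is the generalized Sylvester–Gallai theorem of Hansen and of Bonnice and Edelstein. The *dimension* of a set means that of its affine hull.

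*Lemma 3 ([9, Theorem 1]):* Let $Z\subset\mathbb R^t$, $t\ge2$, be defined by inequalities $f_1\ge0,\dots,f_J\ge0$. Suppose that $f_1,\dots,f_J$ and $g$ are polynomials of degree at most two, with integer coefficients of absolute value at most $H$. Then the minimum of $g$ on a compact connected component of $Z$ is either zero or has absolute value at least

$$\big(2^{4+t/2}\max\{H,2t+2J\}\big)^{-t4^t}.$$

*Lemma 4 ([3], [7]):* Let $t\ge1$. A finite set $U\subset\mathbb R^n$ of dimension at least $2t$ contains $t+1$ affinely independent points whose affine hull contains no other point of $U$.

Lemma 3 controls the word length in low dimension.

*Lemma 5:* Let $U\subset\mathbb Z^n$ have at most $N$ patterns, dimension $d\ge1$, and coordinates of absolute value less than $2^L$, where $L\ge1$. Every parabolic dichotomy of $U$ is realized by a single neuron whose parameters are integers of

$$O\big(d\,4^d(d^2L+\log N)\big)$$

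bits.

*Proof:* Choose $d$ coordinates that parametrize the affine hull of $U$. On this hull, every affine function is an affine function of those coordinates. So we may assume that $n=d$.

Let $y(\boldsymbol x)=\pm1$ be the label of $\boldsymbol x$. Replacing a realization $F$ by $2F+1$, we obtain an affine function $a$ and a vector $\boldsymbol w$ such that

$$y(\boldsymbol x)\big(a(\boldsymbol x)-(\boldsymbol w\cdot\boldsymbol x)^2\big)\ge1\qquad(\boldsymbol x\in U).$$

For this $\boldsymbol w$, the admissible functions $a$ form a nonempty polyhedron. It contains no line, because $U$ affinely spans $\mathbb R^d$. We may therefore take $a$ to be a vertex, so that equality holds at $d+1$ affinely independent patterns $\boldsymbol x_0,\dots,\boldsymbol x_d$. Let $\lambda_j(\boldsymbol x)$ be the barycentric coordinates with respect to them, and define

$$F_{\boldsymbol v,\mu}(\boldsymbol x)=\sum_{j=0}^d\lambda_j(\boldsymbol x)\big(\mu\,y(\boldsymbol x_j)+(\boldsymbol v\cdot\boldsymbol x_j)^2\big)-(\boldsymbol v\cdot\boldsymbol x)^2.$$

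This is a neuron (1), and $F_{\boldsymbol w,1}(\boldsymbol x)=a(\boldsymbol x)-(\boldsymbol w\cdot\boldsymbol x)^2$. Consider the compact set

$$Z=\{(\boldsymbol v,\mu)\in[-1,1]^d\times[0,1]:\ y(\boldsymbol x)F_{\boldsymbol v,\mu}(\boldsymbol x)\ge\mu\text{ for all }\boldsymbol x\in U\}.$$

It contains $(\epsilon\boldsymbol w,\epsilon^2)$ for small $\epsilon>0$, so the maximum of $\mu$ on $Z$ is positive. The set is defined by at most $N+2d+2$ inequalities of degree at most two. By Cramer's rule, their coefficients become integers of absolute value $2^{O(d^2L)}$ when denominators are cleared. Let $(\boldsymbol v,\mu)$ be a maximizer. Lemma 3, applied to $g=-\mu$ on its component, gives

$$\log(1/\mu)=O\big(d\,4^d(d^2L+\log N)\big).$$

Multiply the weights of $F_{\boldsymbol v,\mu}$ by $R\ge1$ and its thresholds by $R^2$, and round them to integers. Before rounding, the values on $U$ have the correct signs and absolute value at least $R^2\mu$. Rounding changes them by $O(Rd^24^L)$. The signs therefore remain correct if $R$ is a large constant multiple of $d^24^L/\mu$. The resulting parameters have absolute value at most $R^2\,2^{O(d^2L)}$. □

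In high dimension, Lemma 4 lets one hidden neuron remove many patterns. Isolating a group of patterns in a thin slab is an idea of Baum [1], and removing groups of equal label one after another follows sequential learning [10]. Lemma 4 takes the place of Baum's assumption of general position.

*Theorem 2:* For every integer $s\ge1$, every parabolic dichotomy of an $N$-bounded training set $S$ is realized by an $O(N^4\,256^s)$-bit network with at most $N/s$ hidden neurons.

*Proof:* Put $U_0=S$. Suppose that $U_{i-1}$ has dimension at least $4s$. By Lemma 4, it contains $2s+1$ affinely independent patterns whose affine hull contains no other pattern of $U_{i-1}$. Among them, choose a set $V_i$ of $s+1$ patterns with a common label $y_i=\pm1$, and put $U_i=U_{i-1}\setminus V_i$. The affine hull of $V_i$ is disjoint from $U_i$. After $k\le N/s$ steps we reach a set $U_k$ of dimension less than $4s$.

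By Cramer's rule, the affine functions that vanish on $V_i$ have a basis $g_1,\dots,g_{n-s}$ with integer coefficients of $O(N^2)$ bits. For each $\boldsymbol x\in U_i$, the sum $\sum_jz^jg_j(\boldsymbol x)$ is a nonzero polynomial in $z$ of degree at most $N$. So some $z\in\{0,\dots,N^2\}$ is a root of none of these polynomials. With this $z$, put

$$h_i(\boldsymbol x)=\mathcal H\Big(-\Big(\sum_jz^jg_j(\boldsymbol x)\Big)^2\Big).$$

This quadratic Heaviside neuron has parameters of $O(N^2)$ bits. It outputs 1 on $V_i$ and 0 on $U_i$.

By Lemma 5, with $d\le\min(4s,N)$ and $L=N$, the dichotomy restricted to $U_k$ is realized by a neuron $F_0$ with integer parameters of $O(N^4\,256^s)$ bits. If $U_k$ has at most one pattern, a constant will do. Put $R=1+\max_S|F_0|$ and

$$F=F_0+R\sum_{i=1}^ky_i2^{k-i}h_i.$$

This is a network (2) of the stated word length. On $U_k$ every $h_i$ vanishes, so $F=F_0$. On $V_i$ we have $h_i=1$ and $h_j=0$ for $j<i$, so

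$$y_iF\ge R\,2^{k-i}-R(2^{k-i}-1)-(R-1)=1.$$

Hence $F$ realizes the dichotomy. □

*Corollary 1:* For all sufficiently large $N$ and all integers $b$ with $N^9\le b\le2^{N/500}$,

$$\frac{N}{4250\,\lceil\log b\rceil}<\kappa(N,b)\le\frac{N}{\lfloor(\log b)/16\rfloor}.$$

The lower bound is witnessed by a dichotomy in dimension $6\lceil\log b\rceil+1$ that an $8b$-bit network realizes with no hidden neuron.

*Proof:* For the upper bound, use Theorem 2 with $s=\lfloor(\log b)/16\rfloor$. Then $256^s\le\sqrt b$ and $N^4\le\sqrt{b/N}$, so the word length is at most $b$ for large $N$.

For the lower bound, put $m=\lceil\log b\rceil$, so that $m\le N/250$. Let $k\ge0$ be the largest integer with $250(16k+1)m\le N$. For large $N$, the training set of Theorem 1 is $N$-bounded. Since $2^b\le2^{2^m}$, no $b$-bit network with at most $k$ hidden neurons realizes its dichotomy. Thus $\kappa(N,b)\ge k+1$. The maximality of $k$ gives

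$$N<250(16k+17)m\le4250(k+1)m.$$

The last assertion follows from $2^{m+2}<8b$. □

The patterns of Theorem 1 are not Boolean, and each squaring uses six coordinates. When there are no hidden neurons, one Boolean coordinate per squaring is enough.

*Theorem 3:* For every $n\ge9$ there is a parabolic dichotomy of $3n-1$ patterns in $\{0,1\}^n$ such that every neuron (1) with integer parameters that realizes it has $n-7$ weights of absolute value greater than $2^{2^{n-9}}$. Conversely, integer parameters of $O(n^34^n)$ bits suffice for a single neuron to realize any parabolic dichotomy of a subset of $\{0,1\}^n$.

*Proof:* The converse follows from Lemma 5 with $L=1$ and $N=2^n$.

For the construction, put $m=n-7$. Name the unit vectors $\boldsymbol e_1,\dots,\boldsymbol e_m,\boldsymbol p,\boldsymbol q,\boldsymbol g_1,\boldsymbol g_2,\boldsymbol g_3,\boldsymbol r,\boldsymbol r'$. Let $\boldsymbol z_i=\boldsymbol e_1+\dots+\boldsymbol e_i$. Let $\boldsymbol p_i=\boldsymbol p$ for odd $i$ and $\boldsymbol p_i=\boldsymbol q$ for even $i$. Define

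$$\begin{aligned}
V_+&=\{\boldsymbol g_j,\ \boldsymbol g_j+\boldsymbol e_1:j=1,2,3\}\cup\{\boldsymbol p+\boldsymbol q\},\\
V_-&=\{\boldsymbol0,\ \boldsymbol p+\boldsymbol g_1+\boldsymbol g_2+\boldsymbol g_3\},\\
S_+&=\{\boldsymbol p,\boldsymbol q,\boldsymbol z_1,\dots,\boldsymbol z_m\}\cup(\boldsymbol r+V_+)\cup(\boldsymbol r'+V_-),\\
S_-&=\{\boldsymbol0\}\cup\{\boldsymbol p_i+\boldsymbol z_i:1\le i\le m\}\cup\{\boldsymbol p_i+\boldsymbol e_{i+1}:1\le i<m\}\\
&\qquad\cup(\boldsymbol r+V_-)\cup(\boldsymbol r'+V_+).
\end{aligned}$$

There are $3m+20=3n-1$ patterns. For any neuron (1), write $t_i=\boldsymbol w\cdot\boldsymbol p_i$ and $\beta_i=\boldsymbol w\cdot\boldsymbol z_i$. In each of the following combinations the affine part of $F$ cancels, and expanding the squares gives

$$F(\boldsymbol p_i)+F(\boldsymbol z_i)-F(\boldsymbol0)-F(\boldsymbol p_i+\boldsymbol z_i)=2t_i\beta_i, \tag{7}$$

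$$\begin{aligned}&2F(\boldsymbol p_i)+F(\boldsymbol z_{i+1})-F(\boldsymbol0)-F(\boldsymbol p_i+\boldsymbol z_i)-F(\boldsymbol p_i+\boldsymbol e_{i+1})\\&\qquad=2t_i\beta_{i+1}-2\beta_i(\beta_{i+1}-\beta_i),\end{aligned} \tag{8}$$

$$\begin{aligned}&F(\boldsymbol r+\boldsymbol v)+F(\boldsymbol r'+\boldsymbol v')-F(\boldsymbol r+\boldsymbol v')-F(\boldsymbol r'+\boldsymbol v)\\&\qquad=2\big(\boldsymbol w\cdot(\boldsymbol r'-\boldsymbol r)\big)\big(\boldsymbol w\cdot(\boldsymbol v-\boldsymbol v')\big).\end{aligned} \tag{9}$$

We first show that the dichotomy is parabolic. Let $\epsilon_1=1/8$ and $\epsilon_{i+1}=\epsilon_i^2/3$. Choose $\boldsymbol w$ so that

$$\beta_i=(-1)^i\epsilon_i,\quad\boldsymbol w\cdot\boldsymbol p=-1,\quad\boldsymbol w\cdot\boldsymbol q=2,\quad\boldsymbol w\cdot\boldsymbol g_j=\tfrac14,\quad\boldsymbol w\cdot\boldsymbol r'=-\boldsymbol w\cdot\boldsymbol r=M.$$

The thresholds can prescribe $F$ at any $n+1$ affinely independent points. Use them to set

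$$F(\boldsymbol p)=F(\boldsymbol q)=\delta,\qquad F(\boldsymbol0)=F(\boldsymbol p_i+\boldsymbol z_i)=-\delta,$$

$$F(\boldsymbol g_j)=0,\qquad F(\boldsymbol r')=-F(\boldsymbol r)=M/8.$$

Then (7) and (8) give

$$F(\boldsymbol z_i)=2|t_i|\epsilon_i-3\delta,\qquad F(\boldsymbol p_i+\boldsymbol e_{i+1})=\delta-2\epsilon_i\epsilon_{i+1}.$$

These values have the required signs for small $\delta>0$. For $\boldsymbol v\in V_+\cup V_-$, the values $F(\boldsymbol r+\boldsymbol v)$ and $F(\boldsymbol r'+\boldsymbol v)$ are, respectively,

$$\pm2M\big(\boldsymbol w\cdot\boldsymbol v-\tfrac1{16}\big)+F(\boldsymbol v)-F(\boldsymbol0).$$

The last two terms do not depend on $M$. Since $\boldsymbol w\cdot\boldsymbol v\ge1/8$ on $V_+$ and $\boldsymbol w\cdot\boldsymbol v\le0$ on $V_-$, the signs are correct for large $M$. Scaling then gives (3).

Now take any realization with integer parameters. The left sides of (7) and (8) are positive, and so is that of (9) for $\boldsymbol v\in V_+$ and $\boldsymbol v'\in V_-$. Changing the sign of $(w_0,\boldsymbol w)$ if necessary, we may assume that $\boldsymbol w\cdot(\boldsymbol r'-\boldsymbol r)>0$. Let $\tau\ge0$ be the maximum of $\boldsymbol w\cdot\boldsymbol v'$ over $V_-$. By (9), $\boldsymbol w\cdot\boldsymbol v>\tau$ on $V_+$. In particular, $\boldsymbol w\cdot\boldsymbol g_j>\tau+\max(0,-\beta_1)$. Putting $\gamma=-\boldsymbol w\cdot\boldsymbol p$, we obtain

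$$\gamma\ge\sum_{j=1}^3\boldsymbol w\cdot\boldsymbol g_j-\tau>3\max(0,-\beta_1),\qquad\boldsymbol w\cdot\boldsymbol q>\gamma.$$

Thus $t_i$ has sign $(-1)^i$ and $|t_i|\ge\gamma$. By (7), $\beta_i$ is nonzero and also has sign $(-1)^i$. Hence $|\beta_1|<\gamma/3$, and (8) gives

$$|\beta_{i+1}|\,(\gamma-|\beta_i|)<\beta_i^2.$$

Put $a_i=3|\beta_i|/(2\gamma)$, so that $a_1<1/2$. Whenever $a_i<1/2$, the last inequality gives $|\beta_{i+1}|<a_i|\beta_i|$, that is, $a_{i+1}<a_i^2$. So the $|\beta_i|$ decrease and $a_i<2^{-2^{i-1}}$. Since $\beta_m$ is a nonzero integer,

$$|\beta_{m-1}|>1/a_{m-1}>2^{2^{m-2}}=2^{2^{n-9}}.$$

Finally, $|\boldsymbol w\cdot\boldsymbol e_1|=|\beta_1|$ and $|\boldsymbol w\cdot\boldsymbol e_{i+1}|=|\beta_i|+|\beta_{i+1}|$. All $m$ of these numbers are at least $|\beta_{m-1}|$. □

Chiang and Fu compared architectures by counting free parameters, and by that count a multithreshold neuron costs about twice as much as a conventional one. A count of bits gives a different picture. A linear threshold neuron on $\{0,1\}^n$ can be stored in $O(n^2\log n)$ bits [11]. The integer weights in Theorem 3 occupy more than $(n-7)2^{n-9}$ bits, which exceeds the length of the truth table for $n\ge520$.

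The extra thresholds are the cause. Suppose that a dichotomy of an $N$-bounded training set is realized by (1) with $\boldsymbol\theta=\boldsymbol0$ and $\theta_0\ge0$, so that the positive region is a slab. Once we fix the side of the slab on which each negative pattern lies, the conditions are linear in $(w_0,\boldsymbol w,\sqrt{\theta_0})$. Cramer's rule then gives a word length polynomial in $N$, with no hidden neuron.

## IV. Concluding Remarks and Future Works

For parabolic dichotomies of $N$-bounded training sets, a $b$-bit network needs $\Theta(N/\log b)$ quadratic Heaviside hidden neurons in the worst case, throughout the range of Corollary 1. At a word length $N^c$ with fixed $c\ge9$, the bound of [4] is therefore within a factor $O(\log N)$ of optimal even for dichotomies that the output neuron could realize alone. Two questions are left open:

1) What is the tradeoff for sigmoidal hidden neurons, as in [4, Theorem 2]? Our lower bound allows a sigmoidal output neuron, but it needs hidden outputs that are exactly constant on a cluster.
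2) What is the exact worst-case word length of one neuron with $n$ Boolean inputs? Theorem 3 places it between $2^{n-9}$ and $O(n^34^n)$.
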